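\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,times}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rw}{\textup{\textsc{rw}}}
\newcommand{\ptw}{\textup{\textsc{ptw}}}
\newcommand{\kt}{\textup{\textsc{kt}}}

\title{\bf Relay Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents Relay Weighting, a meta-algorithm that adapts an arbitrary base model to piecewise stationary data.
The redundancy bound of Partition Tree Weighting charges for learning each stationary segment $\lceil\log n\rceil+1$ times.
For expected redundancy, we lower this factor to $2$ with the same number of base model evaluations, and to $1+1/q$ with $q$ times as many.
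The result holds for every base model and all stationary processes, with no mixing assumption and no requirement that the model be correct.
The factor $1+1/q$ is asymptotically the best possible for methods that run the base model on a fixed schedule.
More generally, we show that the price of making only $K\ge2$ evaluations per symbol is a factor $1+\Theta((\log n)/K)$.
\end{abstract}

\section{Introduction}

A compressor that has learned one source must learn again when the source changes.
If the change points were known, we could restart it at each of them and pay its learning cost once per segment.
A meta-algorithm tries to approach this performance without knowing the change points and without looking inside the compressor.

The transition diagram of Willems \cite{willems} does so by starting a copy of the base model at every time step, which takes quadratic time.
Faster methods keep only $O(\log n)$ copies \cite{krom,hazan}.
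Among them is the Partition Tree Weighting (\ptw) technique of Veness, White, Bowling and Gy\"orgy \cite{ptw}.
For a base model with a concave redundancy bound $g$, and a source with $m$ segments, their main theorem bounds the redundancy by
\begin{equation}\label{eq:old}
m\kappa_0\, g\!\left(\left\lceil\frac{n}{m\kappa_0}\right\rceil\right)+2m\kappa_0,
\qquad \kappa_0=\lceil\log n\rceil+1 .
\end{equation}
(Throughout, $\log$ has base $2$.)
The factor $\kappa_0$ appears because each segment is cut into pieces, and learning begins afresh on each piece.

Gy\"orgy, Linder and Lugosi \cite{gll} obtain a factor $O(\log n/\log(b+1))$ from $O(b\log n)$ copies, so a constant factor takes $n^{\Omega(1)}$ copies.
Gokcesu and Gokcesu \cite{gokcesu} obtain nearly logarithmic regret per segment from $n^{o(1)}$ copies.
Recent tree-based methods for exp-concave losses still have squared logarithmic regret per segment; see the discussion in \cite{wang}.
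Sharper results are known for memoryless sources.
There, Merhav's lower bound \cite{merhav} is attained in quadratic time \cite{sm}, and at low complexity for regular sources with boundedly many changes \cite{sc}.
To our knowledge, no meta-algorithm with polylogarithmic overhead was known to lose only a constant factor for every base model, even in expectation.

We present Relay Weighting (\rw), which has an integer parameter $q\ge1$, runs at most $q\kappa_0$ copies at a time, and has expected redundancy at most
\begin{equation}\label{eq:new}
m\kappa\, g\!\left(\frac{n}{m\kappa}\right)+m\log\Bigl(\frac nm+2\Bigr)+3m\log\log\Bigl(\frac nm+2\Bigr),
\qquad \kappa=1+\frac1q .
\end{equation}
We also give a method for fewer than $\log n$ evaluations per symbol, and a lower bound that matches both regimes.
The new bounds concern expectations and use the stationarity of the segments, whereas \eqref{eq:old} holds for each sequence.
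We do not improve that worst-case guarantee, although it can be retained at a cost of one bit.
Taking expectations does not remove the extra logarithm from \ptw\ itself (Proposition~\ref{prop:ptw}).

Our method passes weight from an old copy to a slightly younger one that is already trained.
Several of its ingredients have precedents.
The lifetimes of the copies are of the kind used in \cite{krom,hazan,gll}, and the mixture is a hidden Markov prior over experts, as in \cite{koolen}.
Wilson, Nassar and Gold \cite{wilson} merge nearby run lengths as a pruning heuristic for changepoint inference.
Baby et al.\ \cite{baby} arrange instances of a black-box learner so that one has seen a constant fraction of the data since the last change.
Our main contribution is a rule for the handovers under which the expected code length on a stationary segment \emph{equals} that of a weighted collection of uninterrupted runs of the base model, of total weight at most $1+1/q$.

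\section{Background}

We first fix notation.
Strings $x_{1:n}$ are over a finite alphabet, $x_{<t}=x_{1:t-1}$, and $\epsilon$ is the empty string.
We write $(a,b]$ for $\{a+1,\dots,b\}$.

\paragraph{Base Models and Copies.}
A base model $\rho$ gives a distribution $\rho(\cdot\,|\,y)$ of the next symbol after each string $y$, and $\rho(x_{1:n})=\prod_t\rho(x_t\,|\,x_{<t})$.
\emph{Copy} $s\ge0$ is the base model started just after time $s$.
At time $t>s$ it has \emph{age} $t-s$ and assigns the probability $\rho^s_t:=\rho(x_t\,|\,x_{s+1:t-1})$.
Obtaining its distribution for time $t$ is the \emph{call} $(s,t)$.

\paragraph{Piecewise Stationary Sources.}
Let $0=t_0<\dots<t_m=n$ and $n_i=t_i-t_{i-1}$.
A random string $X_{1:n}$ has \emph{stationary segments} if each $X_{t_{i-1}+1:t_i}$ is distributed as $Y^i_{1:n_i}$ for some two-sided stationary process $Y^i$.
If the segments are also independent, the law $\mu$ of $X_{1:n}$ is a \emph{piecewise stationary source}.
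The expected code length of the base model on $\ell$ symbols of the $i$th process is
\[
\Phi_i(\ell):=\E\bigl[-\log\rho(Y^i_{1:\ell})\bigr].
\]

\paragraph{Redundancy.}
The expected redundancy of a coding distribution $Q$ is $\E[\log\mu(X_{1:n})-\log Q(X_{1:n})]$.
Call $g$ \emph{admissible} if it is non-negative, non-decreasing and concave on $[0,\infty)$; a function on the integers is extended by linear interpolation.
For a source $\nu$ of memory $k$, we say that $\rho$ \emph{has redundancy $g$ on $\nu$} if
\begin{equation}\label{eq:base}
-\log\rho(y)\le-\log\nu(y\,|\,c)+g(|y|)
\end{equation}
for every string $y$ and every initial context $c$ of length $k$.
This is the property of the base model used in the proof of \eqref{eq:old}.
Taking expectations gives
\begin{equation}\label{eq:hyp}
\Phi_i(\ell)\le \ell H_i+g_i(\ell)\qquad(1\le\ell\le n_i),
\end{equation}
with $g_i=g$ and $H_i=\E[-\log\nu(Y^i_1\,|\,Y^i_{1-k:0})]$.
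If $Y^i$ has transition law $\nu$, then $H_i$ is its entropy rate.
Our main theorem needs only \eqref{eq:hyp}.

\section{Relay Weighting}

Inside a stationary segment, the expected loss of a copy started in that segment depends only on its age.
Switching to a slightly younger copy therefore amounts to repeating a few ages.
We will spread these repetitions evenly over all ages, while steering towards copies whose starting times are divisible by ever larger powers of two.

\subsection{Model Class}

Fix an integer $q\ge1$ and let $\kappa=1+1/q$.
Divide the ages into \emph{stages}.
Stage $-1$ is $(0,q]$, and stage $j\ge0$ is $(q2^j,2q2^j]$.
Each stage is divided into $q$ consecutive \emph{blocks} of width $w_j$, where $w_{-1}=1$ and $w_j=2^j$ for $j\ge0$.

\begin{defn}
A \emph{route} from $a\ge0$ is a random sequence of ages $A_1,A_2,\dots$; at time $a+r$ it uses copy $a+r-A_r$.
The route passes through the stages in order.
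Let $s_j$ be the copy it uses on entering stage $j$.
If $j\ge0$ and $2^{j+1}$ divides $s_j$, draw $N_j$ uniformly from $\{0,2\}$; otherwise let $N_j=1$.
Independently, choose one of the $q$ blocks of the stage uniformly.
The route lists the ages of the stage in increasing order, except that on completing the chosen block it replays that block $N_j$ times.
\end{defn}

For example, with $q=2$ and $a=0$, a route may begin as follows.
\[
\begin{array}{r|ccc|ccc|cccccc}
\text{time}&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
\text{age}&1&1&2&3&4&4&5&6&5&6&7&8\\
\text{copy}&0&1&1&1&1&2&2&2&4&4&4&4
\end{array}
\]
Each replay in stage $j$ increases the index of the copy by $w_j$.
Hence $s_{-1}=a$, $s_{j+1}=s_j+N_jw_j$, and $A_r\le r$.
Also $\E N_j=1$ for every $j$.

\begin{lem}\label{lem:align}
For $j\ge0$, let $\sigma_j$ be the least multiple of $2^j$ greater than $a$.
Then $s_j\in\{\sigma_j,\sigma_j+2^j\}$.
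In particular, every copy used in stage $j$ is a multiple of $2^j$.
\end{lem}
\begin{proof}
It suffices to show that $2^j$ divides $s_j$ and $a<s_j<a+2^{j+1}$.
This holds for $s_0=a+1$.
If it holds for $j$, then $N_j$ has the same parity as $s_j/2^j$, so $2^{j+1}$ divides $s_{j+1}$.
Moreover $s_j\le s_{j+1}\le s_j+2^{j+1}<a+2^{j+2}$.
\end{proof}

\subsection{Coding Distribution}

To allow for change points, we let routes be abandoned.
Put
\[
\lambda(\ell):=1-\frac{\log(\ell+1)}{\log(\ell+2)} .
\]
Start a route from $0$.
After each time $t$, if the age just used was $\ell$, then with probability $\lambda(\ell)$ replace the route by a fresh route from $t$.
Let $C_t$ be the copy used at time $t$, and define
\begin{equation}\label{eq:rw}
\rw_q(x_{1:n}):=\sum_{c_{1:n}}\Pr(C_{1:n}=c_{1:n})\prod_{t=1}^n\rho^{c_t}_t .
\end{equation}
This is a mixture of sequential coding distributions, and its conditional probabilities do not depend on $n$.
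The random choices only define a prior, so the coder is deterministic.

\subsection{Algorithm}

Keep copy $0$ forever.
Keep copy $s>0$ \emph{live} up to age $2q2^v$, where $2^v$ is the largest power of two dividing $s$.
By Lemma~\ref{lem:align}, routes use only live copies.
A live copy whose age lies in stage $j\ge0$ is a multiple of $2^j$.
Each stage therefore holds at most $q$ live copies, and at most $q(\lceil\log t\rceil+1)$ copies are live at time $t$.

A route becomes a Markov chain if the chosen block is revealed only when it is completed.
A state $(s,e)$ consists of a copy and a tag.
A tag $e\in\{0,1,2\}$ counts the replays still to be placed in this stage, and the tag $\star$ requires exactly one more replay of the current block.
The initial state is $(a,1)$.
The state changes only at the end of a block.
At the end of the $u$th block of stage $j$, the first applicable rule below is used:
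\begin{itemize}
\item $(s,\star)$ moves to $(s+w_j,0)$;
\item $(s,1)$ moves to $(s+w_j,0)$, and $(s,2)$ moves to $(s+w_j,\star)$, each with probability $1/(q-u+1)$, and otherwise stays;
\item $(s,0)$ stays if $u<q$, and moves to $(s,N_{j+1})$ if $u=q$.
\end{itemize}
Algorithm~\ref{alg} is the forward recursion for this chain.
It makes at most $q(\lceil\log t\rceil+1)$ calls at time $t$, with $O(1)$ further arithmetic operations and stored numbers per live copy.
For $q=1$ this is at most the number of base model evaluations per step in Algorithm~1 of \cite{ptw}.

\begin{algorithm}[t]
\caption{\textsc{Relay Weighting}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An integer $q\ge1$ and a base model $\rho$
\STATE Start copy $0$; set $W(0,1)\leftarrow1$ and all other weights to $0$
\FOR{$t=1,2,\dots$}
\STATE Call each live copy, and code $x_t$ with $P(\cdot)=\sum_{s,e}W(s,e)\,\rho(\cdot\,|\,x_{s+1:t-1})$
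\STATE $W'\leftarrow0$
\FOR{each state $(s,e)$ with $s$ live}
\STATE $y\leftarrow W(s,e)\,\rho^s_t/P(x_t)$
\STATE Add $\lambda(t-s)\,y$ to $W'(t,1)$
\STATE Distribute $(1-\lambda(t-s))\,y$ in $W'$ according to the transitions from $(s,e)$
\ENDFOR
\STATE $W\leftarrow W'$; start copy $t$; discard expired copies
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Properties}

The analysis rests on the following property of routes, which holds wherever the route starts and whenever it is cut off.

\begin{lem}\label{lem:visits}
Fix $a\ge0$ and $T\ge1$.
For a route from $a$, let $v_\ell:=\E\,|\{r\le T:A_r=\ell\}|$.
Then
\[
\kappa\ge v_1\ge v_2\ge\dots\ge v_{T+1}=0\qquad\text{and}\qquad\sum_{\ell=1}^T v_\ell=T.
\]
\end{lem}
\begin{proof}
Since $A_r\le r$, we have $v_{T+1}=0$ and $\sum_{\ell\le T}v_\ell=T$.
List all the blocks in increasing order as $B_1,B_2,\dots$, and put $e_k=\max B_k$.
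Let $f_k$ be the expected number of replays of $B_k$ that begin within the first $T$ steps.
If $B_k$ is the chosen block of stage $j$, its first play ends at time $s_j+e_k$.
Therefore
\[
f_k=\frac1q\,\E\,\bigl|\{0\le r<N_j:\ s_j+e_k+rw_j<a+T\}\bigr| .
\]
It follows that $f_k\le1/q$, and that $f_k$ is non-increasing within a stage.

Now suppose that $B_k$ ends stage $j-1$ and $B_{k+1}$ begins stage $j\ge0$, so that $e_k=q2^j$ and $e_{k+1}=(q+1)2^j$.
If $f_{k+1}>0$, then Lemma~\ref{lem:align} gives $\sigma_j+(q+1)2^j<a+T$.
In that case, for every outcome of the route and every $r<N_{j-1}$,
\[
s_{j-1}+e_k+rw_{j-1}<s_j+q2^j\le\sigma_j+(q+1)2^j<a+T,
\]
and so $f_k=\E N_{j-1}/q=1/q$.
Thus $f_k\ge f_{k+1}$ for all $k$.

If $\ell$ and $\ell+1$ lie in the same block, every visit to $\ell+1$ directly follows a visit to $\ell$, so $v_\ell\ge v_{\ell+1}$.
Otherwise $\ell=e_k$ for some $k$.
Let $\pi$ be the probability that $B_{k+1}$ is reached within $T$ steps, so that $v_{\ell+1}=\pi+f_{k+1}$.
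The first play of $B_{k+1}$ and the replays of $B_k$ directly follow distinct visits to $\ell$.
Hence $v_\ell\ge\pi+f_k\ge v_{\ell+1}$.
Finally, $v_1=1+f_1\le\kappa$.
\end{proof}

Next we bound the cost of not knowing the change points.
For a partition $0=t_0<\dots<t_m=n$, define
\[
\Lambda:=\sum_{i=1}^{m-1}\log(n_i+2)+3\sum_{i=1}^m\log\log(n_i+2).
\]

\begin{proposition}\label{prop:mix}
For every $x_{1:n}$ and every partition, if $A^i$ is a route from $t_{i-1}$, then
\[
-\log\rw_q(x_{1:n})\le\Lambda+\sum_{i=1}^m\E\sum_{r=1}^{n_i}-\log\rho^{\,t_{i-1}+r-A^i_r}_{\,t_{i-1}+r} .
\]
\end{proposition}
\begin{proof}
In \eqref{eq:rw}, keep only the outcomes in which the replacements before time $n$ occur exactly at $t_1,\dots,t_{m-1}$.
What remains is the expectation, over independent routes $A^1,\dots,A^m$, of the product of their predictions multiplied by
\[
\prod_{i<m}\lambda(A^i_{n_i})\ \prod_{i\le m}\ \prod_{r<n_i}\bigl(1-\lambda(A^i_r)\bigr).
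\]
By Jensen's inequality, it suffices to bound the expected negative logarithm of this weight by $\Lambda$.
We have
\[
\lambda(\ell)=\frac{\ln(1+1/(\ell+1))}{\ln(\ell+2)}\ge\frac1{(\ell+2)\log(\ell+2)} .
\]
As $A^i_{n_i}\le n_i$, this gives $-\log\lambda(A^i_{n_i})\le\log(n_i+2)+\log\log(n_i+2)$.
By Lemma~\ref{lem:visits},
\[
\E\sum_{r<n_i}-\log\bigl(1-\lambda(A^i_r)\bigr)\le\kappa\sum_{\ell<n_i}\log\frac{\log(\ell+2)}{\log(\ell+1)}=\kappa\log\log(n_i+1).
\]
Sum these bounds and use $\kappa\le2$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\rho$ be any base model, let $q\ge1$ be an integer, and let $\kappa=1+1/q$.
Suppose that $X_{1:n}$ has stationary segments, and that \eqref{eq:hyp} holds with real numbers $H_i$ and admissible functions $g_i$.
Then
\begin{equation}\label{eq:main}
\E\bigl[-\log\rw_q(X_{1:n})\bigr]-\sum_{i=1}^m n_iH_i\ \le\ \sum_{i=1}^m\kappa\,g_i\!\left(\frac{n_i}{\kappa}\right)+\Lambda .
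\end{equation}
In particular, suppose that $\rho$ has admissible redundancy $g$ on a class $\cG$ of bounded memory sources.
Then $\rw_q$ has expected redundancy at most \eqref{eq:new} on every piecewise stationary source whose $m$ segments have transition laws in $\cG$.
\end{thm}
\begin{proof}
Take expectations over $X_{1:n}$ in Proposition~\ref{prop:mix}, and consider segment $i$, with $T=n_i$.
The route is independent of the data, and each copy it uses has read only symbols of this segment.
By stationarity, such a copy has expected loss $\Phi_i(\ell)-\Phi_i(\ell-1)$ at age $\ell$.
Summing by parts, the contribution of the segment is exactly
\begin{equation}\label{eq:identity}
\sum_{\ell=1}^Tv_\ell\bigl(\Phi_i(\ell)-\Phi_i(\ell-1)\bigr)=\sum_{\ell=1}^Tc_\ell\,\Phi_i(\ell),\qquad c_\ell:=v_\ell-v_{\ell+1}.
\end{equation}
Lemma~\ref{lem:visits} gives $c_\ell\ge0$, $\sum_\ell c_\ell=v_1\le\kappa$ and $\sum_\ell\ell c_\ell=T$.
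By \eqref{eq:hyp} and Jensen's inequality, \eqref{eq:identity} is at most $TH_i+v_1g_i(T/v_1)$.
Since $g_i$ is concave with $g_i(0)\ge0$, the function $v\mapsto vg_i(T/v)$ is non-decreasing.
This proves \eqref{eq:main}.

For the second claim, take $g_i=g$ and let $H_i$ be the entropy rate of $Y^i$.
The entropy of $Y^i_{1:n_i}$ is at least $n_iH_i$, so $\E[-\log\mu(X_{1:n})]\ge\sum_in_iH_i$.
Applying Jensen's inequality to the sums over $i$ gives \eqref{eq:new}.
\end{proof}

The algorithm needs no knowledge of $n$, $m$ or the $g_i$, and \eqref{eq:main} allows arbitrary dependence between segments.

\paragraph{Keeping the worst-case guarantee.}
At time $t$, \ptw\ uses the copies $2^j\lfloor(t-1)/2^j\rfloor$.
Such a copy is a multiple of $2^j$ and has age at most $2^j$, so it is live.
The mixture $\frac12\rw_q+\frac12\ptw$ therefore needs no further calls.
Up to one bit, it satisfies both Theorem~\ref{thm:main} and the per-sequence bound \eqref{eq:old}.

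\paragraph{Using fewer calls.}
Below $\log n$ calls per symbol we use a different method.
It codes with one copy, and tests that copy against others that are run only occasionally.
Random tests at multiple scales are used for bandits and reinforcement learning by Wei and Luo \cite{wei}.
We add a test that accumulates evidence across scales from copies that are already trained.

\begin{thm}\label{thm:sparse}
Let $n\ge2$, $G\ge0$ and $p\in(0,1]$ be given, and suppose that $\rho$ has redundancy at most $G$ on $\cG$ for strings of length at most $n$.
There is a meta-algorithm, using random bits shared by encoder and decoder, that makes at most $1+2p\lceil\log n\rceil$ expected calls per symbol and has expected redundancy at most
\[
\frac{33\,m\,(G+4\log n+5)}{p}
\]
on every piecewise stationary source whose $m$ segments have transition laws in $\cG$.
\end{thm}

\paragraph{A matching lower bound.}
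A \emph{meta-algorithm of cost $K$} is a sequential coder that learns about $\rho$ only through calls, and makes at most $Kn$ calls in expectation, for every base model and every $x_{1:n}$.
It may make the call $(s,t)$ at any moment after seeing $x_{<t}$, provided it has made the calls $(s,r)$ for $s<r<t$.
It may therefore go back and run copies on stored data.
It may also randomize, know $n$ and the redundancy bounds, and use unlimited memory and arithmetic.
It has a \emph{fixed schedule} if it always makes the same set of calls, as \rw\ and \ptw\ do.

\begin{thm}\label{thm:lower}
For each $\eta\in(0,\frac14]$ there is a constant $C$ with the following property.
Let $n\ge C$ and $K\ge1$, and let $G$ be an integer with $C\log n\le G\le n^\eta$.
For every meta-algorithm of cost $K$, there are a binary source $\nu$ of memory $O(\log n)$, a base model with redundancy $1$ on the fair coin and $G$ on $\nu$, and a piecewise stationary source consisting of a fair coin segment followed by a $\nu$ segment, on which the expected redundancy is at least
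\[
\left(1+(1-3\eta)\,\beta\,\frac{\log n}{K}\right)G-6\log n .
\]
Here $\beta=1$ for a fixed schedule, and $\beta=(\ln2)/2$ in general.
\end{thm}

Both theorems are proved in Appendix~A.
On the source of Theorem~\ref{thm:lower}, Theorem~\ref{thm:main} gives $(1+1/q)G+O(\log n)$ at cost $q(\lceil\log n\rceil+1)$.
Take $G=\lfloor n^\eta\rfloor$, let $n\to\infty$, and then let $\eta\to0$.
This shows that no fixed schedule of that cost can achieve \eqref{eq:main} with a smaller constant than $\kappa$.
Adaptive or random schedules can reduce $\kappa-1$ by a factor of at most $2/\ln2<2.9$.
For $2\le K\le\lceil\log n\rceil+1$, Theorem~\ref{thm:sparse} with $p=(K-1)/(2\lceil\log n\rceil)$ matches Theorem~\ref{thm:lower} up to a constant factor.

\section{Applications}

We now specialize Theorem~\ref{thm:main} to some standard settings.

\paragraph{Binary, Memoryless, Piecewise Stationary Sources.}
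The \kt\ estimator is the $\mathrm{Beta}(\frac12,\frac12)$ mixture of Bernoulli sources.
It has redundancy at most $\frac12\log(\ell+1)+1$ on each of them \cite{ctw}.
With this base model, the expected redundancy of $\rw_q$ is at most
\[
\Bigl(\frac{\kappa m}{2}+m-1\Bigr)\log n+O(m\log\log n).
\]
If $q$ grows with $n$, however slowly, the leading coefficient tends to $m/2+m-1$.
For fixed $m$, this is the coefficient in Merhav's lower bound \cite{merhav}.
No such bound holds for \ptw, even with two deterministic segments.

\begin{proposition}\label{prop:ptw}
Let $n=2^d$ and $a=2^{\lfloor d/2\rfloor}$.
With the \kt\ base model, \ptw\ has redundancy at least $(\frac3{16}-o(1))\log^2n$ on the source that emits $x=0^a1^{n-a}$.
\end{proposition}
\begin{proof}
For strings $y,y'$ of length $2^j$, Lemma~1 of \cite{ptw} states that
\[
\ptw_{j+1}(yy')=\tfrac12\kt(yy')+\tfrac12\ptw_j(y)\,\ptw_j(y').
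\]
Let $p_j=\ptw_j(1^{2^j})$, so $p_0=\frac12$ and $p_1=\frac5{16}$.
Since $\kt(1^\ell)=\binom{2\ell}{\ell}4^{-\ell}\le\ell^{-1/2}$, induction gives $p_j\le2^{-j/2}$.
A prefix of $x$ of length at least $2a$ has at least $a$ zeros and $a$ ones, so its \kt\ probability is at most $4^{-a}$.
A second induction gives $\ptw_d(x)\le4^{-a}+\prod_{j=\lfloor d/2\rfloor}^{d-1}2^{-j/2}$, and the claim follows.
\end{proof}

\paragraph{Tree Sources.}
Take Context Tree Weighting of depth $D$ as the base model, coding the first $D$ bits uniformly.
Given the initial context, its redundancy on a binary tree source with $S$ leaves and depth at most $D$ is at most $2S-1+S\gamma(\ell/S)$, where $\gamma(z)=z$ for $z<1$ and $\gamma(z)=\frac12\log z+1$ otherwise \cite{ctw}.
Hence \eqref{eq:base} holds with $g(\ell)=\frac S2\log(1+\ell/S)+3S+D$.

\begin{corollary}
Suppose that segment $i$ of a piecewise stationary source comes from a binary tree source with $S_i$ leaves and depth at most $D$.
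With the base model above, $\rw_q$ uses $O(q(D+1)\log n)$ operations per symbol, and its expected redundancy is at most
\[
\Bigl(1+\frac1q\Bigr)\sum_{i=1}^m\left[\frac{S_i}2\log\Bigl(1+\frac{n_i}{S_i}\Bigr)+3S_i+D\right]+\Lambda .
\]
\end{corollary}

Both the tree and its parameters may change between segments.
The bound is uniform over the sizes of the changes and the mixing times of the sources.

\paragraph{Unbounded Memory and Misspecified Models.}
Condition \eqref{eq:hyp} does not mention memory.
Thus any admissible bound on a coder's expected excess over the entropy rate carries over to the piecewise stationary setting.
Nor must the data come from $\cG$.
Choose any $\nu_i\in\cG$ with finite expected loss $H_i$ per symbol on $Y^i$.
Then \eqref{eq:main} bounds the expected regret against $\nu_1,\dots,\nu_m$.
Here the monotonicity in Lemma~\ref{lem:visits} matters, since the base model may beat $\nu_i$ at some ages and lose to it at others.

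\section{Extensions and Future Work}

Three questions remain open.
The first is the exact value of $\beta$ for adaptive schedules when $K\ge\log n$.
The second is whether Theorem~\ref{thm:sparse} can be achieved without knowing $G$.
The third is which assumptions on the source turn \eqref{eq:main} into a high-probability bound with the same leading constant.
Our results are theoretical, and it would also be useful to compare \rw\ with \ptw\ on standard compression corpora.

\section{Conclusion}

Relay Weighting hands prediction over between copies of a base model that are already trained, so that a stationary segment need not be learned repeatedly.
For expected redundancy, this replaces the logarithmic factor in the Partition Tree Weighting bound by $1+1/q$, at $q$ times the cost.
No fixed schedule of the same cost has an asymptotically smaller factor.

\section*{Appendix A. Supplementary Proofs}

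\subsection*{Proof of Theorem~\ref{thm:sparse}}

\paragraph{The method.}
Put $\theta=G+4\log n+5$ and $l^s_t=-\log\rho^s_t$.
The coder holds a \emph{current} copy $c$, initially $0$, and codes $x_t$ with length
\[
\hat l^{\,c}_t:=-\log\Bigl[\bigl(1-\tfrac1n\bigr)\rho^c_t+\tfrac1n\,\rho(x_t\,|\,\epsilon)\Bigr].
\]
For each dyadic interval $I=(k2^j,(k+1)2^j]$ with $0<k2^j<n$, let $s(I)=(k-1)2^j$, and draw an independent Bernoulli$(p)$ variable $\xi_I$.
If $\xi_I=1$, run copy $s(I)$ from its start to the end of $I$ (or to time $n$).
We call this run a \emph{probe}.
At each of the $\lceil\log n\rceil$ scales, at most two potential probes cover a given time.
This gives the stated number of calls.

A \emph{ladder} is a sequence of adjacent intervals of this form whose lengths are $1,2,\dots,2^J$ in that order, for some $J$, each length occurring once or twice.
There are at most $4n^2$ ladders.
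After seeing $x_t$, the coder raises an \emph{alarm} and sets $c\leftarrow t$ if
\begin{itemize}
\item[(A)] a running probe with start $s\ge c$ has $\sum_{r\in(s,t]}(\hat l^{\,c}_r-l^s_r)>\theta$; or
\item[(B)] a ladder inside $(c,t]$ that ends at $t$ has $\sum_{I:\,\xi_I=1}\sum_{r\in I}(\hat l^{\,c}_r-l^{s(I)}_r)>\theta$, where $I$ ranges over the ladder.
\end{itemize}
Test (B) takes $O(n)$ additional operations in total.
For each completed interval, we store the best value of a ladder that ends with it and uses its length once, and likewise twice.
Each value is found from at most two earlier ones.
Time stamps invalidate these values after an alarm.

\paragraph{Preliminaries.}
Realize the segments as parts of independent processes $Y^i$.
Let $u_t$ be the negative logarithm of the probability of $X_t$ given the entire past of its own process.
Then $\E\sum_tu_t=\sum_in_iH_i\le\E[-\log\mu(X_{1:n})]$, where $H_i$ is the entropy rate.
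It suffices to bound the expected \emph{excess} of the code length over $\sum_tu_t$ by $33\theta/p$ on each segment.

If $l_r$ are the code lengths of any sequential predictor, then $2^{u_r-l_r}$ has conditional mean at most $1$.
Markov's inequality gives the no-hypercompression bound \cite{grunwald}: for a fixed interval $J$,
\begin{equation}\label{eq:nh}
\Pr\Bigl(\sum_{r\in J}(l_r-u_r)\le-z\Bigr)\le2^{-z},
\qquad\text{and hence}\qquad
\E\Bigl[\sum_{r\in J}(l_r-u_r)\Bigr]^-\le\log e .
\end{equation}
Here $y^\pm=\max(\pm y,0)$.
By \eqref{eq:base}, almost surely $\hat l^{\,c}_t-u_t\le G+\log n\le\theta$ for all $c<t$.
If $(c,t]$ lies within one segment, then \eqref{eq:base} and $(1-1/n)^n\ge\frac14$ also give
\begin{equation}\label{eq:fresh}
\sum_{r\in(c,t]}(l^c_r-u_r)\le G,\qquad\sum_{r\in(c,t]}(\hat l^{\,c}_r-u_r)\le G+2 .
\end{equation}

Let $\cE_1$ be the event that $\sum_{r\in(s,t]}(\hat l^{\,c}_r-u_r)\ge-\theta$ for all $c\le s<t\le n$.
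By \eqref{eq:nh}, it fails with probability at most $n^32^{-\theta}\le1/(32n)$.

Let $\cE_2$ be the event that no alarm occurs at a time $t$ when $(c,t]$ lies within one segment, $c$ being the current copy.
Suppose that such an alarm occurs.
Consider the predictor that follows the probes on the times summed over in the successful test, and has loss $\hat l^{\,c}_r$ elsewhere.
By \eqref{eq:fresh}, its excess on $(c,t]$ is below $G+2-\theta=-\log(8n^4)$.
Given the $\xi_I$, there are at most $n^3+4n^3$ choices of $c$ and of the test.
So $\cE_2$ fails with probability at most $5/(8n)$.

The excess on a segment never exceeds $n\theta$.
The failure of $\cE_1\cap\cE_2$ therefore contributes at most $\theta$ to its expectation.

\paragraph{Decomposing a segment.}
Fix a segment $(a,b]$, and let $c\le a$ be the copy current at time $a+1$.
Put $e_t=\hat l^{\,c}_t-u_t$ for all $t\in(a,b]$, whether or not $c$ is still current.
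Condition on the processes $Y^i$ and on all $\xi_I$ with $s(I)<a$.
This determines $c$, the $e_t$ and $\cE_1$, and leaves the other $\xi_I$ independent.
Let $\tau$ be the first alarm time in $(a,b]$, or $b$ if there is none.
On $\cE_2$, the excess on $(\tau,b]$ is at most $G+2\le\theta$.

Let $z_j=2^j(\lceil a/2^j\rceil+1)$, so that $z_0=a+1$.
Each $(z_j,z_{j+1}]$ consists of one or two dyadic intervals of length $2^j$.
List all of these in order as $I_1,I_2,\dots$, and let $I_1,\dots,I_{\bar k}$ be the ones inside $(a,b]$.
Every $I_k$ has $s(I_k)\ge a$.
Hence $\bar k\le2\log n$, and $I_1,\dots,I_k$ is a ladder for each $k\le\bar k$.
For $k\le\bar k$ define
\[
D_k=\sum_{t\in I_k}e_t,\qquad P_k=\sum_{t\in I_k}\bigl(l^{s(I_k)}_t-u_t\bigr),\qquad d_k=\min(D_k^+,3\theta).
\]
Let $\sigma$ be the first $k$ with $\sum_{i\le k}\xi_{I_i}(D_i-P_i)>\theta$, or $\bar k$ if there is none.
By test (B), every $I_k\subseteq(a,\tau]$ has $k\le\sigma$.

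Scan each $I_k\cap(a,b]$ from the left, and cut off a \emph{chunk} whenever the sum of the $e_t$ since the last cut exceeds $3\theta$.
A chunk has sum at most $4\theta$, and an unfinished chunk has sum at most $3\theta$.
Let $Z$ be the number of chunks ending by time $\tau$.
An interval $I_k\subseteq(a,\tau]$ contributes at most $7\theta$ per chunk if it contains a chunk, and at most $d_k$ otherwise.
Time $a+1$ and the unfinished chunk in the interval cut by $\tau$ contribute at most $4\theta$ together.
Thus, on $\cE_2$, the excess on $(a,b]$ is at most
\begin{equation}\label{eq:decomp}
5\theta+7\theta Z+\sum_{k\le\sigma}d_k .
\end{equation}

\paragraph{The number of chunks.}
For a chunk $J\subseteq I_k$, let $2^j$ be the least power of two with $2^j\ge|J|$.
Assign to $J$ the dyadic interval $I$ of length $2^j$ that contains $t=\max J$.
Then $I\subseteq I_k$, $s(I)\ge a$, and $J\subseteq(s(I),t]$.
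On $\cE_1$, \eqref{eq:fresh} gives
\[
\sum_{r\in(s(I),t]}\bigl(\hat l^{\,c}_r-l^{s(I)}_r\bigr)>3\theta-\theta-G\ge\theta .
\]
So $\xi_I=1$ implies $\tau\le t$, by test (A).
The chunks assigned to a given $I$ are disjoint, are longer than $|I|/2$, and lie in an interval of length $2|I|$.
There are therefore at most three of them.
Examine the distinct assigned intervals in order of first assignment.
The expected number examined up to the first with $\xi_I=1$ is at most $1/p$.
Hence $\E[Z\mathbf 1_{\cE_1}]\le3/p$.

\paragraph{The remaining intervals.}
Under our conditioning, the event $\{k\le\sigma\}$ is independent of $\xi_{I_k}$.
Use $d_\sigma\le3\theta$, and $d_k\le(D_k-P_k)+P_k^++D_k^-$ for $k<\sigma$.
By the definition of $\sigma$,
\[
p\,\E\sum_{k\le\sigma}d_k=\E\sum_{k\le\sigma}\xi_{I_k}d_k\le4\theta+\sum_{k\le\bar k}\E\bigl[P_k^++D_k^-\bigr].
\]
By \eqref{eq:nh}, both $\E D_k^-$ and $\E P_k^-$ are at most $\log e$.
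Let $R(\ell)=\Phi_i(\ell)-\ell H_i$, where $i$ is the index of the segment.
The increments of $R$ are expected relative entropies, so $R$ is non-decreasing, with $R(0)=0$ and $R(n)\le G$.
Stationarity gives $\E P_k=R(2|I_k|)-R(|I_k|)$.
Each length occurs at most twice, so $\sum_k\E P_k\le2G$.
The last sum in the display is thus at most $2G+4\log e\log n\le2\theta$, and $\E\sum_{k\le\sigma}d_k\le6\theta/p$.

Substituting in \eqref{eq:decomp} and adding the failure term, the expected excess on the segment is at most $6\theta+27\theta/p\le33\theta/p$.
\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

We build a base model that reveals nothing until it has run for a long time inside the second segment.
We then place the change point where the meta-algorithm is slow to start such a run.
Below, $C$ is sufficiently large in terms of $\eta$, and the $o(1)$ terms are uniform in $K$, $G$ and the meta-algorithm.
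Put
\[
k=\lceil3\log n\rceil+1,\qquad L_1=\lfloor n/\log n\rfloor,\qquad N=n-4L_1-k .
\]

\paragraph{A gap in the schedule.}
The \emph{blind run} is the run of the meta-algorithm in which every call returns the uniform distribution.
Let $\ell_s$ be the number of calls that it makes to copy $s$, and let $S_L=\{s:\ell_s\ge L\}$.
Taking expectations over uniform $x_{1:n}$ and the random seed, we have $\sum_{L\ge1}\E|S_L|\le Kn$.
The points of $S_L$ cut $[0,N]$ into at most $|S_L|+1$ gaps.
For an integer $0\le z<N$, let $z'$ be the least element of $S_L\cup\{N\}$ greater than $z$.
We claim that there are $L\in[G,L_1]$ and $z$ with
\begin{equation}\label{eq:gap}
\E[z'-z]\ge(1-\eta-o(1))\,\beta\,\frac{L\log n}{K}.
\end{equation}

For a general schedule, note that $\sum_{L=G}^{L_1}(\E|S_L|+1)\le(1+o(1))Kn$, while $\sum_{L=G}^{L_1}1/L\ge(1-\eta-o(1))\ln n$.
So some $L$ in this range has
\[
\E|S_L|+1\le\frac{Kn}{(1-\eta-o(1))L\ln n}.
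\]
By the Cauchy--Schwarz inequality, the average of $z'-z$ over $z$ is at least $N/(2(|S_L|+1))$.
Jensen's inequality now gives \eqref{eq:gap} for some $z$, with $\beta=(\ln2)/2$.

For a fixed schedule, let $\alpha$ be the maximum over $L\in[G,L_1]$ of the length of the longest gap of $S_L$ divided by $L$.
If $\alpha\ge(\log n)/K$ we are done, so assume otherwise.
Consider the entropy of the gap lengths, normalized by $N$.
It is at least $\log(N/(\alpha G))$ for $S_G$, and at most $\log(Kn/L_1+1)$ for $S_{L_1}$.
Pass from $S_G$ to $S_{L_1}$ by deleting points in increasing order of $\ell_s$.
Deleting an interior point $s$ merges two gaps into part of a gap of $S_{\ell_s+1}$.
This lowers the entropy by at most $\alpha(\ell_s+1)/N$, since a binary entropy is at most one bit.
Hence
\[
\alpha\Bigl(1+\frac1G\Bigr)\frac{Kn}{N}\ \ge\ \log\frac NG-\log\Bigl(\alpha\Bigl(\frac{Kn}{L_1}+1\Bigr)\Bigr)\ \ge\ (1-\eta)\log n-O(\log\log n).
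\]
Taking $z$ to be the left end of a gap that attains $\alpha$ proves \eqref{eq:gap} with $\beta=1$.

\paragraph{The source and the base model.}
Fix $L$ and $z$ as in \eqref{eq:gap}, and set
\[
M=G-k-1,\qquad\delta=\frac{(1-\eta)M}{L},\qquad h=\left\lceil\frac{4\ln n}{\delta}\right\rceil,\qquad a=z+h .
\]
For large $C$ we have $M\ge(1-\eta)G$ and $h\le L$.
Choose $f:\{0,1\}^{k-1}\to\{0,1,*\}$ at random, with independent values having probabilities $\delta/2$, $\delta/2$ and $1-\delta$.
The \emph{window} of a time $t>k$ is $x_{t-k+1:t-1}$.
The time is \emph{marked} if $f$ is not $*$ on its window.
A marked time \emph{obeys} if
\[
x_t=x_{t-k}\oplus f(x_{t-k+1:t-1}).
\]
The source $\nu_f$ obeys at marked times and flips a fair coin otherwise.
It has memory $k$.
The uniform distribution on $k$-bit contexts is stationary, because under it $x_{t-k}$ is a fair bit independent of the window.
Our source has a fair coin on $(0,a]$ and this stationary version of $\nu_f$ on $(a,n]$.
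Thus its first $a+k$ bits are uniform, and the rest follow $\nu_f$.

The base model $\rho_f$ examines the marked positions after the first $k$ positions of its input.
It becomes \emph{awake} once it has seen the first $M$ of them, provided that they all obey.
Until then, or forever if one of them disobeys, it predicts uniformly.
Once awake, it codes the remaining symbols by the equally weighted mixture of the fair coin and $\nu_f$.
Its redundancy on the fair coin is at most $1$.
If $\nu_f(y\,|\,c)>0$, then every examined position of $y$ obeys.
So its redundancy on $\nu_f$ is at most $k+M+1=G$.

\paragraph{Costly times.}
Call $t\in(a+k,n]$ \emph{costly} if it is marked, the windows of the times in $(k,t]$ are distinct, and no call made before predicting $x_t$ was answered by an awake copy.
For fixed $f$ and seed, the expected redundancy is a sum over $t$ of expected relative entropies, all non-negative.
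At a costly time the relative entropy is $-\log Q(x_t\,|\,x_{<t})$, where $Q$ is the prediction of the meta-algorithm.

Condition on the seed, on $x_{<t}$, on the values of $f$ at earlier windows, and on $t$ being marked.
These determine whether $t$ is costly.
If it is, they also determine $Q(\cdot\,|\,x_{<t})$, since all answers so far were uniform.
The value of $f$ at the new window is still a fair bit, and hence so is $x_t$.
The conditional mean of $-\log Q(x_t\,|\,x_{<t})$ is therefore at least $1$.
Averaged over $f$, the expected redundancy is thus at least the expected number of costly times.

\paragraph{Counting the costly times.}
Consider the experiment in which a fresh value of $f$ is drawn at every time, even if the window has occurred before.
It can be coupled with the real experiment so that the two agree when no window repeats.
In the new experiment, $x_{1:n}$ is uniform, and the marks are independent Bernoulli$(\delta)$ variables that are independent of $x_{1:n}$ and the seed.
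In particular they are independent of $z'$, computed from the blind run on the same data and seed.
Each marked time up to $a+k$ obeys independently with probability $\frac12$.
By union and Chernoff bounds, each statement below fails with at most the probability shown.
\begin{center}
\begin{tabular}{lll}
(i)&All windows are distinct.&$n^22^{-(k-1)}$\\
(ii)&No $M$ successive marks up to time $a+k$ all obey.&$n2^{-M}$\\
(iii)&Some mark in $(z+k,a+k]$ disobeys.&$(1-\delta/2)^h$\\
(iv)&No $L$ consecutive times contain $M$ marks.&$ne^{-\eta^2M/2}$\\
(v)&There are at least $M$ marks in $(z'+k,z'+k+4L]$.&$e^{-2M/3}$
\end{tabular}
\end{center}
For large $C$, each of these probabilities is at most $1/n$.

Assume (i)--(v), and let $t^*\le n$ be the $M$th mark after $z'+k$.
Consider the first call $(s,r)$ answered by an awake copy, if there is one.
All earlier answers were uniform, so this call also occurs in the blind run.
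By (iv), $\ell_s\ge r-s\ge L$.
By (ii) and (iii), $s>z$.
Hence $s\ge z'$, and so $r>t^*$.
Every mark in $(a+k,t^*]$ is therefore costly.
Writing $\#J$ for the number of marks in $J$, there are at least
\[
M+\#(z+k,z'+k]-\#(z+k,a+k]
\]
costly times.
This quantity has mean $M+\delta\,\E[z'-z]-\delta h$ and never exceeds $2n$.
Discarding the outcomes where one of (i)--(v) fails thus lowers its mean by at most $10$.
By \eqref{eq:gap}, the expected redundancy averaged over $f$ is at least
\[
G+(1-\eta)^2(1-\eta-o(1))\,\beta\,\frac{G\log n}{K}-3\log n-4\ln n-14 .
\]
Since $(1-\eta)^3>1-3\eta$ and $3+4\ln2<6$, this exceeds the claimed bound for large $n$.
Some $f$ gives at least the average, which completes the proof.
\qed

\end{document}
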